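# Recurrent Heavy-Tailed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradients of recurrent models explode when an unlucky run of inputs expands the hidden state. Convergence theory for recurrent training largely assumes that the state contracts along every input sequence, which rules explosions out. In this work, we determine the complexity of single-pass training when the state contracts only in the $\alpha$-th moment. For every $\alpha>1$, the number of data points needed to reach an $\epsilon$-stationary point of the long-run loss is $\epsilon^{-\max\{2\alpha/(\alpha-1),\,3\}}$, up to logarithmic factors. The optimal method has parallels in asynchronous optimization: it compensates stale gradient estimates, divides each correction by its staleness, and clips the result. We further show that clipped real-time recurrent learning is already optimal for $\alpha\le2$, and that no polynomial rate exists for $\alpha\le1$.

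## 1 Introduction

The gradient of a recurrent model contains long products of random Jacobians. These products may decay on average and still be enormous on rare stretches of data, which produces power-law tails (Kesten, 1973). Gradient clipping is the standard remedy (Pascanu et al., 2013). To our knowledge, it has remained open how much data training requires in this regime, and whether clipping attains the best rate.

General heavy-tailed optimization theory does not answer this question. The events that make the gradient large also make the curvature large, so the long-run loss need not have a moderate smoothness constant even if every step of the model is smooth. Moreover, an online learner has no unbiased gradients, because its hidden state was computed with earlier parameters.

In this work, we treat both difficulties as forms of staleness. Sun et al. (2026) showed that in asynchronous training, clipping controls heavy tails and also limits how far the parameters move while information is in transit. They further proposed dividing an update by its delay, and compensating it for the movement that it missed. We carry their use of clipping over to a single learner reading a data stream, and our compensated method resembles their two proposals in form.

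**Contributions.** (1) We prove that clipped real-time recurrent learning needs $\tilde O(\epsilon^{-2\alpha/(\alpha-1)})$ data points for $\alpha\in(1,2]$. (2) We propose a compensated method that needs $\tilde O(\epsilon^{-\max\{2\alpha/(\alpha-1),3\}})$ data points for every $\alpha>1$, with high probability. For $2<\alpha<4$, this improves on the $\epsilon^{-2-4/\alpha}$ given by existing variance-reduction bounds. (3) We prove matching lower bounds for all randomized single-pass learners. Exploding gradients therefore worsen the exponent exactly when $\alpha<3$.

## 2 Related Work

**Recurrent Training.** Real-time recurrent learning (RTRL) is due to Williams and Zipser (1989). Massé and Ollivier (2020) prove local convergence when all long Jacobian products along the optimal trajectory contract. Lam et al. (2025) prove global asymptotic convergence for uniformly contractive networks. Truncated backpropagation has been analyzed under pathwise contraction (Miller and Hardt, 2019; Schiller and Müller, 2026). Aicher et al. (2019) allow decay in expectation, but assume smoothness and finite variance. Contraction on average is classical (Diaconis and Freedman, 1999), and Wang et al. (2023) relate expanding dynamics to rough objectives.

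**Heavy-Tailed Optimization.** With a Lipschitz gradient and an unbiased oracle, the optimal complexity is $\epsilon^{-(3\alpha-2)/(\alpha-1)}$ (Zhang et al., 2020). We show that recurrent training is strictly harder for $\alpha<2$. Fatkhullin et al. (2025) obtain $\epsilon^{-2\alpha/(\alpha-1)}$ for SGD with an unbiased oracle, a Hölder gradient and $\alpha\le2$, together with a lower bound specific to SGD. Fradin et al. (2025) give optimal variance-reduced methods for moment orders up to two, including one that clips gradient differences. Jiang (2027) gives an adaptive method. Same-sample differences are the basis of SPIDER (Fang et al., 2018), and our dyadic schedule follows the tree estimators of Asi et al. (2021) and Arora et al. (2023).

**Lower Bounds.** We use the zero-chain method of Carmon et al. (2020) and the rare informative samples of Arjevani et al. (2023). Their chain of length $K$ has gradients of order $\sqrt K$, which our assumptions do not allow. We construct a chain with gradients of order $\log^2K$. See Kornowski (2026) for related lower bounds in nonsmooth optimization.

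**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. We write $Clip(u,v)=\min\{1,u/\|v\|\}v$ and $\nu=\min\{1,\alpha-1\}$. The letter $c$ denotes positive constants depending at most on $\alpha$. The letter $C$ denotes constants bounded by $c(LDm)^c$, with $L,D,m$ defined below. The notation $\tilde O$ hides such constants and powers of logarithms. Nothing depends on the dimensions.

## 3 Recurrent Heavy-Tailed Optimization

The data $z_0,z_1,\dots$ form a Markov chain with kernel $P$ and invariant law $\pi$. The hidden state lies in a convex set $\mathcal H\subseteq\mathbb R^n$ containing $0$. For a parameter $x\in\mathbb R^d$, the model and its long-run loss are

$$h_k=\Psi(h_{k-1},x,z_k),\qquad F(x)=\lim_{k\to\infty}\mathbb E\,\ell(h_k,x,z_k).$$

We assume $F(0)-\inf F\le\Delta$ and the following, where $L,D,m,\Delta\ge1$.

- **(A1)** For every $z$, we have $\|\Psi(0,0,z)\|\le L$ and $|\ell(0,0,z)|\le L$. The derivatives $\partial_h\Psi,\partial_x\Psi,\nabla_h\ell,\nabla_x\ell$ have norm at most $L$ and are $L$-Lipschitz for the distance $\|h-h'\|+\|x-x'\|$.
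- **(A2)** $\|P^k(z,\cdot)-\pi\|_{TV}\le De^{-k/m}$ for all $z,k$.
- **(A3)** $\|\partial h_k/\partial h_0\|_\alpha\le De^{-k/m}$ for all fixed $x,h_0,z_0$ and all $k$.

These assumptions allow a Jacobian product to be as large as $L^k$. Lemma 2 shows that $F$ exists and is continuously differentiable when $\alpha>1$.

**Single-Pass Learners.** At time $t$, a learner may evaluate $\Psi(\cdot,\cdot,z_t)$ and its derivatives freely. It then submits at most $Q$ points simultaneously, and receives the value and gradient of $\ell(\cdot,\cdot,z_t)$ at each. It may randomize and has unlimited memory and computation, but has no other access to the data. Both methods below use $Q\le2$.

**Frozen and Stale Gradients.** A *frozen run* at $x$ starts from a pair $(h_0,J_0)$ and computes, along with $h_k$,

$$
\begin{aligned}
J_k&=\partial_h\Psi(h_{k-1},x,z_k)J_{k-1}+\partial_x\Psi(h_{k-1},x,z_k),\\
g_k&=\nabla_x\ell(h_k,x,z_k)+J_k^\top\nabla_h\ell(h_k,x,z_k).
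\end{aligned}\tag{1}
$$

If $J_0=0$, then $g_k$ is the gradient of the $k$-th loss with respect to $x$. Clipped RTRL (Algorithm 1 in Appendix B) uses the same recursion but changes $x$ at every step, so its $h$ and $J$ are stale.

**Staleness-Aware Downplaying and Delay Compensation.** Our second method keeps old estimates of $\nabla F$ and brings them up to date. A *probe* reads the next $\tau$ data points. For a parameter $x$, it returns $G(x)=g_\tau$ from the frozen run started at $(0,0)$. One probe can be evaluated at two parameters on the same data.

At iteration $s$, we recall an estimate that is $p_s$ iterations old and compensate it with $p_s$ corrections. Each correction is divided by $p_s$ and then clipped. Sun et al. (2026), following Zheng et al. (2017), compensate with a Taylor term built from squared gradients. We use a same-data difference instead, which needs no approximation of the Hessian.

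> **Algorithm 2: (Proposed) Clipping with downplaying and compensation**
>
> **Input:** $x_0=0$, step size $\eta$, threshold $u$, probe length $\tau$, accuracy $\epsilon$.
>
> With $p_0=\lceil1/\eta\rceil$ probes, set $v_0=\sum_{i=1}^{p_0}Clip(u,G_i(x_0)/p_0)$. For $s=1,2,\dots$:
>
> 1. If $\|v_{s-1}\|\le3\epsilon/4$, return $x_{s-1}$.
> 2. Set $x_s=x_{s-1}-\eta\,v_{s-1}/\|v_{s-1}\|$.
> 3. Let $p_s$ be the largest power of two dividing $s$. With $p_s$ new probes, set
> $$v_s=v_{s-p_s}+\sum_{i=1}^{p_s}Clip\Big(u,\frac{G_i(x_s)-G_i(x_{s-p_s})}{p_s}\Big).$$

## 4 Convergence Analysis

This section states the upper and lower bounds. Appendix A compares them with earlier results, and Appendix C contains the proofs. Throughout, $\epsilon\in(0,1]$.

### 4.1 Vanilla Clipped RTRL

*Clipping alone controls both the tails and the stale state, and no resets are needed.*

**Theorem 1.** *Assume (A1)–(A3) with $\alpha\in(1,2]$. With the parameters in (6), Algorithm 1 satisfies*

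$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|^2\le\epsilon^2\qquad\text{with}\qquad T=\tilde O\big(\Delta\,\epsilon^{-\frac{2\alpha}{\alpha-1}}\big).$$

**Remark 1.** Assumption (A3) concerns fixed parameters, so it gives no moment bound along the learning trajectory. Clipping bounds the parameter drift over a window deterministically. This yields a first-moment bound on the staleness error, which clipping then turns into an $\alpha$-th moment bound on the update.

### 4.2 Downplaying and Delay Compensation

The design of Algorithm 2 comes from the following estimate.

**Proposition 1.** *Assume (A1)–(A3) with $\alpha\in(1,3]$, and let $q=(\alpha+1)/2$. There is a constant $1\le C_0\le C$ such that every probe satisfies, conditionally on the past,*

$$\mathbb E\|G(x)\|^q\le C_0^q,\qquad \mathbb E\|G(x)-G(y)\|^q\le C_0^q\|x-y\|^{q-1},$$

$$\|\mathbb EG(x)-\nabla F(x)\|\le C_0(1+\|x\|)e^{-\nu\tau/(4m)}.$$

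*Moreover, $\|\nabla F(x)-\nabla F(y)\|\le C_0\|x-y\|^{1-1/q}$.*

Consider the $p$ corrections of an estimate with staleness $p$. After division by $p$, their $q$-th moments add up to at most

$$p\cdot C_0^q(\eta p)^{q-1}p^{-q}=C_0^q\eta^{q-1}.$$

*The staleness cancels, so one clipping threshold serves estimates of every age.*

**Theorem 2.** *Assume (A1)–(A3) with $\alpha>1$, and let $\delta\in(0,1)$. With the parameters in (12) and probability at least $1-\delta$, Algorithm 2 returns $x$ with $\|\nabla F(x)\|\le\epsilon$ after*

$$\tilde O\Big(\Delta\,\epsilon^{-\max\{\frac{2\alpha}{\alpha-1},\,3\}}\Big)$$

*data points. The dependence on $1/\delta$ is polylogarithmic.*

**Remark 2.** The transition at $\alpha=3$ is the point where $q=2$. For $2<\alpha\le4$, Lemma 1 also shows that $G$ is Lipschitz in $L^{\alpha/2}$. Using this and finite variance in Theorem 4.1 of Fradin et al. (2025) gives $\epsilon^{-2-4/\alpha}$, even if the probes are treated as independent and unbiased. At $\alpha=3$ this is $\epsilon^{-10/3}$, whereas Theorem 2 gives $\epsilon^{-3}$.

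### 4.3 Lower Bounds

*No single-pass learner improves these exponents, however many copies of the model it runs.*

**Theorem 3.** *Let $\alpha\ge1$, $T\ge2$ and $Q\ge1$. There is a dimension in which the following holds. For every learner, some model satisfies (A1)–(A3) with $L=D=3$, $\Delta=1$ and $m=3+\log_2T$, and the learner's output $\hat x$ after $T$ steps satisfies, with probability at least $1/2$,*

$$\|\nabla F(\hat x)\|\ge\frac{c}{\log^2T}\;T^{-\min\{\frac{\alpha-1}{2\alpha},\,\frac13\}}.$$

**Remark 3.** The upper bounds are polynomial in $m$, so they match Theorem 3 up to logarithmic factors. The exponents are also sharp for constants independent of $T$. Indeed, for every $\alpha'\in(0,\alpha)$, the hard models satisfy the assumptions at order $\alpha'$ with $m$ depending only on $\alpha$ and $\alpha'$, and we may let $\alpha\downarrow\alpha'$. Taking $\alpha=1$ rules out polynomial rates at all orders up to one.

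**Remark 4.** The $T^{-1/3}$ bound uses a memoryless model in which every sample loss is Lipschitz and smooth. The instance of Arjevani et al. (2023) has these properties only in mean square, so we give a separate proof. We make no priority claim for this memoryless bound on its own.

## 5 An Example

We report no experiments, but a single neuron illustrates the setting. Let $h_t=\tanh(\gamma_th_{t-1}+x)$ and $\ell(h,x,z)=h$. The independent gates $\gamma_t$ equal $2$ with probability $2^{-\kappa}$ and $0$ otherwise.

We have $\mathbb E|\partial h_k/\partial h_0|^\alpha\le2^{(\alpha-\kappa)k}$, so (A3) holds for every $\alpha<\kappa$. At $x=h_0=J_0=0$, the gradient obeys $g_t=\gamma_tg_{t-1}+1$. Hence $\Pr(g_t\ge2^j)\ge2^{-\kappa j}$ for $t>j$, and no number of steps contracts along every input sequence. For $1<\kappa<2$, the stationary gradient has infinite variance, yet Theorems 1 and 2 apply.

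## 6 Conclusion & Discussions

We determined the optimal exponent for single-pass recurrent training under contraction in the $\alpha$-th moment. It equals $2\alpha/(\alpha-1)$ for $1<\alpha\le3$ and $3$ afterwards. Clipped RTRL attains it up to $\alpha=2$, and clipped compensation of stale estimates attains it throughout.

Our assumptions are uniform over the parameter space, and both methods are tuned with the problem constants. We have not optimized the logarithms or the dependence on $L,D,m$. The lower bounds do not cover learners that revisit stored data, and it remains open how much revisiting can help.

# Supplementary Materials

## A Convergence Result Comparison

Complexities omit constants and logarithms.

| Assumptions | Method | Complexity | Lower bound |
|---|---|---|---|
| Pathwise contraction | RTRL (Massé and Ollivier; Lam et al.) | Asymptotic | None |
| Unbiased oracle, Lipschitz gradient, $\alpha\le2$ | Clipped SGD (Zhang et al.) | $\epsilon^{-\frac{3\alpha-2}{\alpha-1}}$ | Matching |
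| Unbiased oracle, Hölder gradient, $\alpha\le2$ | SGD (Fatkhullin et al.) | $\epsilon^{-\frac{2\alpha}{\alpha-1}}$ | For SGD |
| Unbiased finite-variance oracle, Lipschitz in $L^{\alpha/2}$, $2<\alpha\le4$ | Variance reduction (Fradin et al.) | $\epsilon^{-2-4/\alpha}$ | For that oracle class |
| **This paper:** (A1)–(A3), $1<\alpha\le2$ | Algorithm 1 | $\epsilon^{-\frac{2\alpha}{\alpha-1}}$ | Matching |
| **This paper:** (A1)–(A3), $\alpha>1$ | Algorithm 2 | $\epsilon^{-\max\{\frac{2\alpha}{\alpha-1},3\}}$ | Matching |

## B Pseudocode of Vanilla Clipped RTRL

> **Algorithm 1: Clipped RTRL**
>
> **Input:** $x_0=0$, $h_0=0$, $J_0=0$, step size $\eta$, threshold $u$. For $t=1,2,\dots$:
>
> 1. Set $h_t=\Psi(h_{t-1},x_{t-1},z_t)$.
> 2. Compute $J_t$ and $g_t$ by (1) with $x=x_{t-1}$.
> 3. Set $\psi_t=Clip(u,g_t)$ and $x_t=x_{t-1}-\eta\psi_t$.

## C Complete Proofs

Let $\mathbb E_t$ denote expectation given $z_0,\dots,z_t$. The map $Clip(u,\cdot)$ is 1-Lipschitz, and for $q\in(1,2]$,

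$$\|v-Clip(u,v)\|\le u^{1-q}\|v\|^q,\qquad\|Clip(u,v)\|^2\le u^{2-q}\|v\|^q.\tag{2}$$

The next two lemmas assume (A1)–(A3) with $\alpha>1$ and are stated for fixed initial conditions. By the Markov property, they also apply conditionally from any time.

**Lemma 1.** *Consider frozen runs from $(h_0,J_0)$ at $x$ and from $(h_0',J_0')$ at $x'$, on the same data. Let $1\le q<\alpha$ and $\theta=\min\{1,\alpha/q-1\}$. For all $k\ge0$:*

*(a) $\|J_k\|_\alpha\le De^{-k/m}\|J_0\|+C$.*

*(b) $\|h_k-h_k'\|_\alpha\le De^{-k/m}\|h_0-h_0'\|+C\|x-x'\|$, and $\|h_k\|_\alpha\le C(1+\|h_0\|+\|x\|)$.*

*(c) The sum $\|J_k-J_k'\|_q+\|g_k-g_k'\|_q$ is at most*

$$Ce^{-k/m}\|J_0-J_0'\|+C(1+\|J_0'\|)\big(e^{-\theta k/(2m)}\|h_0-h_0'\|^\theta+\|x-x'\|^\theta\big).$$

*Proof.* Let $A_k=\partial_h\Psi(h_{k-1},x,z_k)$. Suppose $Y_k=A_kY_{k-1}+W_k$, where $W_k$ is determined by time $k$. Unroll the recursion and apply (A3) to $A_k\cdots A_{j+1}$ conditionally at time $j$. For $1\le q\le\alpha$, Minkowski's inequality gives

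$$\|Y_k\|_q\le De^{-k/m}\|Y_0\|+\sum_{j=1}^kDe^{-(k-j)/m}\|W_j\|_q.\tag{3}$$

(a) Apply (3) to $J_k$, with $\|W_j\|\le L$.

(b) Integrate the derivative of $h_k$ along the segment from $(h_0,x)$ to $(h_0',x')$. Its two partial derivatives are bounded in $L^\alpha$ by (A3) and by (a) with $J_0=0$. This proves the first claim.

For the second, consider the runs at $x$ started from state $0$ at times $j=0,\dots,k$. Runs $j$ and $j+1$ differ at time $j+1$ by at most $L(1+\|x\|)$. Run $k$ is at state $0$ at time $k$, and run $0$ starts at distance $\|h_0\|$ from the given run. Apply the first claim to each consecutive pair and sum.

(c) Put $d_j=\|h_j-h_j'\|+\|x-x'\|$. Each derivative in (A1) changes by at most $2L\min\{1,d\}\le2Ld^\theta$ over a distance $d$. Thus $Y_k=J_k-J_k'$ satisfies the recursion with $\|W_j\|\le2L(1+\|J_{j-1}'\|)d_{j-1}^\theta$.

Since $(1+\theta)/\alpha\le1/q$, Hölder's inequality with (a) and (b) gives

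$$\big\|(1+\|J_j'\|)d_j^\theta\big\|_q\le C(1+\|J_0'\|)\big(e^{-\theta j/m}\|h_0-h_0'\|^\theta+\|x-x'\|^\theta\big).\tag{4}$$

Insert this in (3), and use $e^{-(k-j)/m}e^{-\theta j/m}\le e^{-(k-j)/(2m)}e^{-\theta k/(2m)}$. This bounds $\|J_k-J_k'\|_q$. Finally,

$$\|g_k-g_k'\|\le L\|J_k-J_k'\|+2L(1+\|J_k'\|)d_k^\theta,$$

and (4) bounds the last term. ∎

**Lemma 2.** *The function $F$ exists, does not depend on $(h_0,z_0)$, and is continuously differentiable. A frozen run with $J_0=0$ satisfies*

$$\|\mathbb Eg_k-\nabla F(x)\|\le C(1+\|h_0\|+\|x\|)e^{-\nu k/(4m)}.$$

*Moreover, $\|\nabla F\|\le C$ and $\|\nabla F(x)-\nabla F(x')\|\le C\|x-x'\|^\theta$ for every $\theta$ in Lemma 1, including $\theta=\nu$.*

*Proof.* Write $\ell_k=\ell(h_k,x,z_k)$ and $H=1+\|h_0\|+\|x\|$. Let $F_j(x)$ be the mean of $\ell_j$ for the run from $(0,0)$ with $z_0\sim\pi$. By dominated convergence, $\nabla F_j(x)$ is the mean of $g_j$ for that run, and it is continuous in $x$.

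For $j\le k$, compare the given run with a copy reset to $(0,0)$ at time $k-j$. By Lemma 1 with $q=1$, their losses and gradients at time $k$ differ in mean by at most $CHe^{-\nu j/(2m)}$. Given $z_{k-j}$, the copy's mean loss and gradient are bounded by $CH$. Their $\pi$-averages are $F_j(x)$ and $\nabla F_j(x)$. Hence (A2) gives

$$|\mathbb E\ell_k-F_j(x)|+\|\mathbb Eg_k-\nabla F_j(x)\|\le CH\big(e^{-\nu j/(2m)}+e^{-(k-j)/m}\big).\tag{5}$$

When $z_0\sim\pi$, the last term is absent. Taking also $h_0=0$ shows that $F_j$ and $\nabla F_j$ are locally uniformly Cauchy. Their limits are $F$ and $\nabla F$, with error at most $C(1+\|x\|)e^{-\nu j/(2m)}$.

Now (5) with $j=\lceil k/2\rceil$ gives the claimed convergence from any start. The last two claims follow by letting $k\to\infty$ in Lemma 1(a) and (c). ∎

### C.1 Vanilla Clipped RTRL

*Proof of Theorem 1.* Here $\nu=\alpha-1$. Let $\beta=\epsilon/C_1$, where $C_1\le C$ is chosen sufficiently large. No constant $C$ below depends on $\beta$. Set

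$$u=\beta^{-1/\nu},\quad R=\frac{4\Delta u}{\beta^2},\quad\tau=\Big\lceil\frac{4m}{\nu}\log\frac R{\beta^2}\Big\rceil,\quad\eta=\frac1\tau\Big(\frac{\beta^2}\tau\Big)^{1/\nu},\quad T=\Big\lceil\frac\Delta{\eta\beta^2}\Big\rceil.\tag{6}$$

For the analysis, continue the algorithm until time $T+2\tau$. By clipping, the parameter moves by at most $\omega=\tau\eta u\le1$ in any $\tau$ steps, and $\|x_t\|\le R$ throughout. Note that $\tau\omega^\nu=\beta$ and $Re^{-\nu\tau/(4m)}\le\beta^2$.

*Step 1: the staleness error.* Fix $s<t\le s+\tau$. Let bars denote the frozen run at $x_s$ started from $(h_s,J_s)$ at time $s$. For $s\le r\le t$, let hybrid $r$ follow the algorithm until time $r$ and then continue frozen at $x_s$.

At time $r+1$, hybrids $r$ and $r+1$ differ by at most $L\omega$ in $h$ and by at most $L\omega(1+\|J_r\|)$ in $J$. Both have $\|J\|\le L(1+\|J_r\|)$ at that time. By Lemma 1(c) with $q=1$, their values of $(J,g)$ at time $t$ differ in conditional mean by at most $C\omega^\nu(1+\|J_r\|)$.

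Hybrid $s$ is the barred run. Hybrid $t$ differs from the algorithm only in evaluating the loss derivatives at $x_s$, which changes $g_t$ by at most $C\omega(1+\|J_{t-1}\|)$. Summing over hybrids gives

$$\mathbb E_s\big[\|J_t-\bar J_t\|+\|g_t-\bar g_t\|\big]\le C\beta Z,\qquad Z=\max_{s\le r\le s+\tau}\mathbb E_s(1+\|J_r\|).$$

The quantity $Z$ is finite by (A1). Lemma 1(a) now gives $Z\le C(1+\|J_s\|)+C\beta Z$. For $C_1$ large, the last term can be absorbed, so

$$\mathbb E_s\big[\|J_t-\bar J_t\|+\|g_t-\bar g_t\|\big]\le C\beta(1+\|J_s\|).\tag{7}$$

*Step 2: first moments.* By (7) and Lemma 1(a),

$$\mathbb E_s\|J_{s+\tau}\|\le C+C\beta\|J_s\|.\tag{8}$$

The same bounds with $s=0$ give $\mathbb E\|J_t\|\le C$ for $t\le\tau$. Since $C\beta\le1/2$, iterating (8) gives $\mathbb E\|J_t\|\le C$ for all $t$.

Next, use hybrids that follow the algorithm until time $r$ and then continue frozen at parameter $0$. Consecutive hybrids differ in state by at most $LR$ at time $r+1$. Summing Lemma 1(b) over them gives $\mathbb E\|h_t\|\le CR$.

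*Step 3: the clipped update.* Take $s=\max\{0,t-\tau\}$, and let $g_t^0$ come from the frozen run at $x_s$ started from $(h_s,0)$. By (7) and Lemma 1, using $J_0=0$ when $s=0$,

$$\mathbb E_s\|g_t-g_t^0\|\le C\beta(1+\|J_s\|),\qquad\mathbb E_s\|g_t^0\|^\alpha\le C.\tag{9}$$

Since $\|\psi_t\|\le\|g_t^0\|+\min\{u,\|g_t-g_t^0\|\}$ and $u^\nu\beta=1$, we get

$$\mathbb E\|\psi_t\|^\alpha\le2\,\mathbb E\|g_t^0\|^\alpha+2u^\nu\,\mathbb E\|g_t-g_t^0\|\le C.\tag{10}$$

For $t\ge2\tau$, compare $\psi_t$ with $Clip(u,g_t^0)$. Then (9), (2) and Lemma 2 give

$$\|\mathbb E_s\psi_t-\nabla F(x_s)\|\le C\beta(1+\|J_s\|)+C\beta^2\|h_s\|/R.$$

Put $r=t-2\tau$ and $a=\nabla F(x_r)$. Lemma 2 gives $\|\nabla F(x_s)-a\|\le C\omega^\nu\le C\beta$. Conditioning one window earlier and using (8), we obtain

$$\|\mathbb E_r\psi_t-a\|\le C\beta+C\beta^2\big(\|J_r\|+\mathbb E_r\|h_s\|/R\big).$$

As $\|a\|\le C$, Step 2 and Young's inequality yield

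$$\mathbb E\langle a,\psi_t\rangle\ge\mathbb E\|a\|^2-C\beta\,\mathbb E\|a\|-C\beta^2\ge\tfrac12\mathbb E\|a\|^2-C\beta^2.\tag{11}$$

*Step 4: descent.* The Hölder continuity of $\nabla F$ gives

$$F(x_t)-F(x_{t-1})\le-\eta\langle a,\psi_t\rangle+C\eta\Big(\eta\sum_{j=r+1}^t\|\psi_j\|\Big)^\nu\|\psi_t\|.$$

Apply Hölder's inequality with exponents $\alpha/\nu$ and $\alpha$. By (10), the last term has mean at most $C\eta(\tau\eta)^\nu\le C\eta\beta^2$. Also, $\mathbb EF(x_{2\tau-1})\le F(0)+C\tau\eta$.

Sum over $t=2\tau,\dots,T+2\tau-1$ and use (11):

$$\frac1T\sum_{r=0}^{T-1}\mathbb E\|\nabla F(x_r)\|^2\le\frac{2(\Delta+C\tau\eta)}{\eta T}+C\beta^2\le C\beta^2\le\epsilon^2.$$

Here we used $\tau\eta\le1\le\Delta\le T\eta\beta^2$. Finally, $T=\lceil\Delta(\tau/\beta^2)^{\alpha/\nu}\rceil$, as claimed. ∎

### C.2 Downplaying and Delay Compensation

*Proof of Proposition 1.* For $q=(\alpha+1)/2<\alpha$, the exponent in Lemma 1 is $\theta=\alpha/q-1=1-1/q$. Apply Lemmas 1 and 2 with both runs started from $(0,0)$. ∎

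We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Suppose a Euclidean martingale starts at zero, has increments of norm at most $\rho$, and has conditional second moments of increments summing to at most $\Sigma$. Then its final value $X$ satisfies

$$\Pr(\|X\|\ge y)\le2\exp\Big(-\frac{y^2}{2\Sigma+2\rho y/3}\Big).$$

*Proof of Theorem 2.* Assumption (A3) at any order above three implies it at order three, so suppose $\alpha\le3$. Then $q=(\alpha+1)/2\le2$. Set

$$u=\frac\epsilon{24\Lambda},\quad\eta=\Big(\frac u{C_0}\Big)^{\frac q{q-1}},\quad S=\Big\lceil\frac{4\Delta}{\eta\epsilon}\Big\rceil,\quad\tau=\Big\lceil\frac{4m}\nu\log\frac{6C_0\Delta}{\epsilon u}\Big\rceil,\tag{12}$$

where $\Lambda$ is the least positive integer with $\Lambda\ge2+\log_2((S+1)/\delta)$. Since $S$ is polynomial in $\Lambda$, we have $\Lambda\le c\log(2C_0\Delta/(\epsilon\delta))$.

For the analysis, ignore the stopping rule and read $0/0$ as $0$. For $s\le S$ we have $\|x_s\|\le5\Delta/\epsilon$. By Proposition 1, every probe therefore has conditional bias at most $u$ at each point where it is evaluated.

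*One iteration.* Let $\xi$ be a vector that is clipped at iteration $s$. For $s\ge1$, we have $\|x_s-x_{s-p_s}\|\le\eta p_s$. Conditionally on the preceding data,

$$\mathbb E\|\xi\|^q\le C_0^q\eta^{q-1}/p_s=u^q/p_s.$$

The same bound holds for $s=0$, because $p_0\ge1/\eta$. By (2), clipping changes the conditional mean by at most $u/p_s$, and the clipped vector has conditional second moment at most $u^2/p_s$.

Summing over the $p_s$ probes, the conditional second moments total at most $u^2$. The conditional means total $\nabla F(x_s)-\nabla F(x_{s-p_s})$, or $\nabla F(x_0)$ when $s=0$, up to an error of at most $3u$.

*The accumulated error.* The estimate $v_s$ adds the contributions of a deterministic set of iterations, obtained by clearing the binary digits of $s$ from lowest to highest. Including iteration $0$, there are at most $1+\log_2(S+1)\le\Lambda$ of them. Their gradient differences telescope to $\nabla F(x_s)$.

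Hence $v_s-\nabla F(x_s)$ is a vector of norm at most $3u\Lambda$ plus a martingale with $\rho=2u$ and $\Sigma=\Lambda u^2$. The martingale exceeds $3u\Lambda$ in norm with probability at most $2e^{-3\Lambda/2}\le\delta/(S+1)$. So with probability at least $1-\delta$,

$$\|v_s-\nabla F(x_s)\|\le6u\Lambda=\epsilon/4\qquad\text{for all }0\le s\le S.$$

*Descent.* On this event, a returned point $x_s$ with $s\le S$ has gradient norm at most $\epsilon$. If $x_s$ is not returned, then $C_0\eta^{1-1/q}=u$ gives

$$F(x_{s+1})\le F(x_s)-\eta(\|v_s\|-\epsilon/4-u)\le F(x_s)-\eta\epsilon/4.$$

This cannot happen $S+1$ times, so the algorithm stops by iteration $S$.

Each value $2^j$ occurs at most $S/2^j$ times among $p_1,\dots,p_S$. The number of data points used is therefore at most

$$\tau\big(p_0+S(1+\log_2S)\big)=\tilde O\big(\Delta\,\epsilon^{-1-\frac q{q-1}}\big)=\tilde O\big(\Delta\,\epsilon^{-\frac{2\alpha}{\alpha-1}}\big).\qquad∎$$

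### C.3 Lower Bounds

#### C.3.1 A Chain with Small Gradients

We arrange the links of a zero-chain in a binary search tree. A smooth search selects the relevant link, so that gradients accumulate only over the levels of the tree.

Let $b\ge2$ and $K=2^b-1$. Fix unit vectors $w_1,\dots,w_K\in\mathbb R^N$ and arbitrary vectors $a_1,\dots,a_K\in\mathbb R^N$. For $x=(x^1,\dots,x^K)\in\mathbb R^{NK}$, put

$$r_i=\sqrt{1+\|x^i\|^2},\qquad y_i=\langle w_i,x^i\rangle-r_i/2.$$

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $M_j=(j+1)2^{j+1}$ for $j\ge0$. For $j\ge1$, define

$$\chi_j(y)=\sigma\Big(\frac{y-1}{2^j}\Big),\qquad\rho_j(y)=\int_0^y\sigma(t)\,\sigma(2^j+2-t)\,dt.$$

Both functions are nondecreasing and vanish for $y\le0$. Moreover, $\rho_j\le2^{j+1}$, and $\rho_j'=1$ on $[1,2^j+1]$.

Take the complete binary tree with leaves $0,\dots,K$ from left to right. The *split* of an internal node is the first leaf of its right subtree. Each $v\in\{1,\dots,K\}$ is the split of exactly one node, namely the lowest common ancestor of leaves $v-1$ and $v$.

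At the leaves, set $V_{\{i\}}=1+\langle a_{i+1},x^{i+1}\rangle/r_{i+1}$ for $i<K$, and $V_{\{K\}}=0$. At a node $I$ with height $j$, split $v$ and children $I^-,I^+$, set

$$V_I=(1-\chi_j(y_v))V_{I^-}+\chi_j(y_v)(M_{j-1}+V_{I^+})+\rho_j(y_v).\tag{13}$$

Let $V$ be the function at the root, and let $x^{[j]}$ collect the blocks indexed by splits at height $j$. With $\lambda=1/128$, define

$$\phi_a(x)=\lambda\sum_{j=1}^b\sqrt{1+\|x^{[j]}\|^2}-V(x).$$

This function is affine in $a$. Call $x$ *$i$-blind* if $\langle w_l,x^l\rangle\le\|x^l\|/2$ for all $l\ge i$. This property is invariant under positive scaling of $x$. Let $\phi_a^{(i)}$ be obtained from $\phi_a$ by replacing $y_l$ with $0$ for all $l\ge i$.

**Lemma 3.** *There is a number $B$ with $2(b+1)\le B\le cb^2$ such that the following hold.*

*(a) If $\max_i\|a_i\|\le\bar a$ and $\bar a\ge1$, then $\|\nabla\phi_a\|$ and $\|\nabla^2\phi_a\|$ are at most $\bar aB$.*

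*(b) $\phi_w(0)-\inf\phi_w\le2^bB$.*

*(c) Near every $i$-blind point, $\phi_a=\phi_a^{(i)}$. The function $\phi_a^{(i)}$ is determined by $w_1,\dots,w_{i-1}$ and $a_1,\dots,a_i$.*

*(d) At every $K$-blind point, $\|\nabla\phi_w\|\ge\lambda/10$.*

*Proof.* (a) Since $M_j=2M_{j-1}+2^{j+1}$, induction gives $|V_I|\le\bar aM_j$ at height $j$. The first two derivatives of $y_v$ and $\rho_j(y_v)$ are bounded by $c$. Those of $\chi_j(y_v)$ are bounded by $c2^{-j}$, and those of the leaf functions by $c\bar a$.

Let $\Gamma_j$ and $\Gamma_j'$ be the suprema of the gradient and Hessian norms at height $j$. Differentiating (13) gives

$$\Gamma_j\le\Gamma_{j-1}+c2^{-j}\bar aM_{j-1}+c,\qquad\Gamma_j'\le\Gamma_{j-1}'+c2^{-j}(\Gamma_{j-1}+\bar aM_{j-1})+c.$$

Thus both are at most $c\bar a(1+j)^2$. The first sum in $\phi_a$ adds at most $\lambda b$ to each bound.

(b) For $a=w$, the same induction gives $0\le V_I\le M_j$. The first sum in $\phi_w$ is minimized at $0$, so the gap is at most $M_b\le2^bB$.

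(c) At an $i$-blind point, $y_l<0$ for all $l\ge i$, and this persists in a neighborhood. The corresponding factors $\chi$ and terms $\rho$ vanish there. Each leaf $l\ge i$ lies in the right subtree of split $l$, so it has weight zero. The remaining leaves involve only $a_1,\dots,a_i$.

(d) Let $a=w$, and let $\partial_i$ denote differentiation along $w_i$ in block $i$. We have

$$\partial_iy_i\ge\frac12,\qquad\partial_i\frac{\langle w_i,x^i\rangle}{r_i}=\frac1{r_i}-\frac{\langle w_i,x^i\rangle^2}{r_i^3}\ge\frac1{r_i^3}.\tag{14}$$

Since $M_{j-1}+V_{I^+}-V_{I^-}\ge0$, induction on (13) gives $\partial_iV_I\ge0$ for all $i$ and $I$.

Walk down from the root. At a node with height $j$ and split $v$, go left if $y_v<1$, go right if $y_v>2^j+1$, and stop otherwise. At every node that is passed, $\chi_j(y_v)$ is locally constant. So near $x$, the function $V$ is the sum of a constant, the function at the final node, and the terms $\rho$ of that node's ancestors.

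If the walk stops at an internal node with split $v$, then $\rho_j'(y_v)=1$ and $\partial_vV\ge1/2$. Hence $\|\nabla\phi_w\|\ge1/2-\lambda$.

Otherwise the walk ends at a leaf, which is not $K$ because $y_K<0$. Call this leaf $v-1$, and let $j$ be the height of split $v$. The walk went left at that split, so $y_v<1$. Among the blocks of $x^{[j]}$, the function $V$ depends locally only on $x^v$, and

$$\nabla_{x^v}V=\rho_j'(y_v)\Big(w_v-\frac{x^v}{2r_v}\Big)+\frac{w_v}{r_v}-\frac{\langle w_v,x^v\rangle x^v}{r_v^3}.\tag{15}$$

If $r_v\le4$, then (14) gives $\partial_vV\ge1/64$, so $\|\nabla\phi_w\|\ge\lambda$.

Now suppose $r_v>4$. Along the unit vector $x^{[j]}/\|x^{[j]}\|$, the first sum in $\phi_w$ has derivative at least $\lambda/2$. If $\langle w_v,x^v\rangle\le0$, then (15) shows that $V$ has nonpositive derivative in this direction, and we are done.

In the remaining case, $0<\langle w_v,x^v\rangle<1+r_v/2<3r_v/4\le\frac45\|x^v\|$. Put $\mu=\rho_j'(y_v)+1/r_v$. In block $v$, the component of $\nabla\phi_w$ orthogonal to $x^v$ has norm at least $3\mu/5$. Also, (15) has norm at most $2\mu$, so the derivative of $\phi_w$ along $x^{[j]}/\|x^{[j]}\|$ is at least $\lambda/2-2\mu$. Therefore

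$$\|\nabla\phi_w\|\ge\max\{3\mu/5,\ \lambda/2-2\mu\}\ge\lambda/10.\qquad∎$$

#### C.3.2 Proof of Theorem 3

Draw $w_1,\dots,w_K$ independently and uniformly from the unit sphere. It suffices to prove the probability bound over this draw as well, since some fixed choice then satisfies it. We condition on the learner's random seed. The spherical cap bound (Ball, 1997, Lemma 2.2) states that for any fixed vector $v$,

$$\Pr\big(\langle w_i,v\rangle>\|v\|/2\big)\le e^{-N/8}.\tag{16}$$

In both cases below, the state and parameter spaces are $\mathbb R^{NK}$.

**Case $1\le\alpha\le3$.** Let $k$ be the least integer $k\ge2$ with $4^{\alpha k}\ge16T$, and set $b=\lfloor\alpha k\rfloor$. Then $k\le3+\log_2T$ and $K\ge2^{\alpha k}/4$.

The data chain lives on $\{0,\dots,k\}$ and starts at $0$. From $z<k$, it moves to $z+1$ with probability $2^{-\alpha}$ and to $0$ otherwise. From $k$, it moves to $0$. Define

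$$\Psi(h,x,z)=\begin{cases}x,&z=0,\\2h,&z\ge1,\end{cases}\qquad\ell(h,x,z)=\mathbf 1\{z=k\}\,\frac{\phi_w(h)-\phi_w(0)}B.$$

*The assumptions.* Lemma 3(a) gives (A1). Every state moves to $0$ with probability at least $1/2$, so the distance in (A2) is at most $2^{-j}$ after $j$ steps.

The Jacobian $\partial h_j/\partial h_0$ is $2^jI$ if $z_1,\dots,z_j$ are all nonzero, and is zero otherwise. From any start, that event has probability at most $2^{-\alpha j}$, and it is impossible for $j>k$. Thus

$$\|\partial h_j/\partial h_0\|_\alpha\le\mathbf 1\{j\le k\}\le3e^{-j/k},$$

which gives (A3). At order $\alpha'<\alpha$, the same computation gives $2^{-j(\alpha/\alpha'-1)}$, as used in Remark 3.

For $t>k$, we have $h_t=2^kx$ whenever $z_t=k$. Hence

$$F(x)=\pi(k)\,\frac{\phi_w(2^kx)-\phi_w(0)}B,\qquad\tfrac12\,2^{-\alpha k}\le\pi(k)\le2^{-\alpha k}.$$

By Lemma 3(b), the gap is at most $1$. By Lemma 3(d), every $K$-blind point satisfies

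$$\|\nabla F(x)\|\ge c\,2^{-(\alpha-1)k}/k^2\ge c\,T^{-\frac{\alpha-1}{2\alpha}}/\log^2T.$$

*The learner's information.* Only the times with $z_t=k$ reveal anything about $w$. Their expected number is at most $T2^{-\alpha k}\le K/4$. With probability at least $3/4$, there are fewer than $K$ of them. Condition on such a data sequence.

Consider an auxiliary run in which the $i$-th of these times is answered with $\phi_w^{(i)}$. The subtracted constant is unchanged, since $0$ is 1-blind. By Lemma 3(c), the queries at that time are independent of $w_i,\dots,w_K$, and the output is independent of $w_K$.

By (16), all queries at the $i$-th such time are $i$-blind for every $i$, and the output is $K$-blind, except with probability at most $QK^2e^{-N/8}$. This is at most $1/4$ for large $N$. On the good event, Lemma 3(c) and induction show that the auxiliary and true runs coincide. The true output is therefore $K$-blind with probability at least $9/16$.

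**Case $\alpha>3$.** Let $b$ be the least integer $b\ge2$ with $(2^b-1)4^b/16\ge T$. Each datum is an independent tuple $(\zeta_1,\dots,\zeta_K)$ of independent $\mathcal N(0,I/N)$ vectors, where any vector of norm above $2$ is replaced by zero. Put $a_i=w_i+2^b\zeta_i$, and define

$$\Psi(h,x,z)=x,\qquad\ell(h,x,z)=\frac{\phi_a(h)-\phi_a(0)}{2^bB}.$$

*The assumptions.* Since $\|a_i\|\le3\cdot2^b$, Lemma 3(a) gives (A1). Assumptions (A2) and (A3) are immediate. As $\phi_a$ is affine in $a$ and $\mathbb Ea=w$, we have

$$F(x)=\frac{\phi_w(x)-\phi_w(0)}{2^bB}.$$

Its gap is at most $1$. At every $K$-blind point, its gradient has norm at least $c2^{-b}/b^2\ge cT^{-1/3}/\log^2T$.

*The learner's information.* Divide time into $K$ phases of $4^b/16$ steps, adding idle steps if necessary. Count the output as a final query of phase $K$. Consider an auxiliary run that uses the untruncated Gaussians and answers phase $i$ with $\phi_a^{(i)}$.

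Fix a query $h$ of phase $i$. By Lemma 3(c), it is independent of $w_l$ for each $l>i$, so (16) applies to those blocks. It depends on $w_i$ only through the $4^b/16$ observations $2^{-b}w_i+\zeta_i$ of that phase.

Compare these observations with the null law in which their means are zero. Under the null law, $h$ is independent of $w_i$, so (16) applies. The likelihood ratio has second moment

$$\exp\big(\tfrac{4^b}{16}\cdot N4^{-b}\big)=e^{N/16}$$

under the null law. The Cauchy–Schwarz inequality gives

$$\Pr\big(\langle w_i,h^i\rangle>\|h^i\|/2\big)\le\big(e^{N/16}e^{-N/8}\big)^{1/2}=e^{-N/32}.$$

By Chebyshev's inequality, each Gaussian is truncated with probability at most $2/(9N)$. The numbers of queries, blocks and Gaussians do not depend on $N$. So for large $N$, with probability at least $1/2$, nothing is truncated and every query of every phase $i$ is $i$-blind. On this event, the auxiliary and true runs coincide by Lemma 3(c), and the output is $K$-blind. ∎
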